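# In Ideal Emission Tomography, Maximum Likelihood Fails at a Critical Dose but Recovers in a Range of Lower Doses

Claude

*Autonomous unpublished manuscript*

***Abstract*— The maximum likelihood (ML) image in emission tomography is known to be very rough on a fine grid. We ask when it nevertheless assigns the right amount of activity to each region. The source is any strictly positive Lipschitz density on a cube in dimension $d\ge2$, and the grid has $n^d$ pixels. The data are a Poisson number of exactly recorded lines, with mean $N$ and no background. Let $\lambda=N/n^{d-1}$ and $n\to\infty$.**

**If $\lambda/\log n\to\infty$, the ML images converge weakly, in probability, to the source. If $\lambda/\log n$ has a finite positive limit, they stay away from the source and approach the solutions of an explicit variational problem. If $\lambda/\log n\to0$ and $\lambda\ge\exp(-o(\sqrt{\log n}))$, they converge to the source again. Thus, on an $n\times n$ grid, ML succeeds with $n$ photons and fails with $n\log n$.**

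**For approximate maximizers, the square root cannot be replaced by a higher power. At such lower doses, away from a discrete family of exceptional values and with $N$ at least a power of $n$, the approximate maximizers approach every image obtainable by moving each emission along its line.**

## I. Introduction and Background

In [1], Shepp and Vardi compute the maximum likelihood (ML) image for emission tomography by the expectation maximization (EM) algorithm. Convergence is proved in [2], using the alternating minimization of [3]. The limit is very rough, and Snyder and Miller [4] respond by confining the image to a sieve.

In [5], Byrne explains the roughness. Suppose that the system matrix $P$ and its column submatrices have full rank, and that $y=Px$ has no nonnegative solution. Then the ML image is unique and has fewer nonzero pixels than there are detectors, so refining the grid cannot make it smoother. Simulations had already led Shepp and Vanderbei [6] to expect uniqueness at low counts. Mair *et al.* [7] treat the image as a measure, and Pouchol and Verdier [8], [9] extend the sparsity theorem to that setting, with finitely many detectors.

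A rough image need not be wrong, since its sums over regions may still be accurate. We therefore ask for which doses and grids the ML image converges to the source as a measure. The method of sieves [10] advises refining the grid slowly enough, and the best rates available to any estimator are found in [11]. We know of no earlier result that determines how slow is slow enough for ML, or what happens beyond that point.

We work with ideal list-mode data [12], without background, from a strictly positive Lipschitz source $f$ on a cube. With $n^d$ pixels and mean count $N$, the mean number of lines meeting a pixel is of order $\lambda=N/n^{d-1}$. There are four results.

1) If $\lambda/\log n\to\infty$, ML recovers $f$ (Theorem 1). This is the easy case.

2) If $\lambda/\log n\to c\in(0,\infty)$, ML fails, for every $c$ and every such $f$. In the limit it solves a problem in which each column of $P$ may be distorted within a fixed cross-entropy distance (Theorem 2).

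3) If $\lambda/\log n\to0$ and $\lambda\ge\exp(-o(\sqrt{\log n}))$, ML recovers $f$ again (Theorem 3).

4) Suppose that $\log(1/\lambda)\ge(\log n)^{1/2+\delta}$, that $N\ge n^\delta$, and that $\log n/\log(1/\lambda)$ stays away from the integers. Then approximate maximizers may place each emission anywhere on its line (Theorem 4).

The first three results hold for all exact maximizers, and for all approximate ones as defined in Section II.

The return of convergence resembles the "double descent" of overparameterized regression [13], but its cause is found in the cross-entropy formulation of [5]. Below the critical dose, the ML image lives on pixels where unusually many lines happen to cross. To leading order, the likelihood asks only that all lines be served equally. This is the constraint defining the first of the two convex sets in [5, Sec. IV]. At the next order, it favors crossings whose directions are evenly spread, and even spreading forces the image to have the correct projections.

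Maxima over windows containing about $\log n$ points go back to Erdős and Rényi [14]. The closest technique we know is that of McDiarmid and Müller [15], who combine weighted maxima of this kind with linear programming duality to color random geometric graphs. Our construction of images from likelihood ratios adapts the idea of Wyner's soft covering argument [16].

## II. The Reconstruction Problem

Fix $d\ge2$ and a strictly positive Lipschitz probability density $f$ on $\Omega=[-1/2,1/2]^d$. A line is written $\ell=(\theta,s)$, with $|\theta|=1$ and $s\perp\theta$. We put $d\ell=d\theta\,ds$, where $d\theta$ is the uniform probability on the sphere. The lines meeting $\Omega$ form a compact set of finite measure, and we consider only these.

Let $\ell_{p,\theta}$ be the line through $p$ in direction $\theta$. Let $R\phi(\ell)$ be the integral of $\phi$ over $\ell\cap\Omega$, with adjoint $R^*\chi(p)=\int\chi(\ell_{p,\theta})\,d\theta$. Put $g=Rf$. The data $\ell_1,\dots,\ell_{N'}$ form a Poisson process with intensity $Ng\,d\ell$.

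Divide $\Omega$ into $n^d$ equal cubical pixels with centers $p_j$. A line meeting pixel $j$ has local coordinates $(\theta,u)$, where $u$ is $n$ times its displacement from $\ell_{p_j,\theta}$. In these coordinates, the data lines meeting the pixel have intensity $\lambda g\,d\theta\,du$, with $\lambda=N/n^{d-1}$. We write $\Lambda_j$ for their mean number.

Let $a=R1$ be the chord length of the unit cube, so that $\int a(\theta,u)\,du=1$. The $j$th column of the system matrix is $P_j(\ell)=n^{d-1}a(\theta,u)$. After normalization of its total mass, an ML image maximizes

$$L(x)=\frac1N\sum_i\log Px(\ell_i),\qquad Px=\sum_jx_jP_j,\tag{1}$$

over probability vectors $x$. We denote the maximum by $L^*$ and put $\mu_x=\sum x_j\delta_{p_j}$.

Fix any $K\ge1$, and call $x$ *near-ML* if $L(x)\ge L^*-(\log n)^{-K}$. We say that ML *recovers* $f$ if, for every weak neighborhood $U$ of $f$, all near-ML images have $\mu_x\in U$ with high probability. "With high probability" means with probability tending to one as $n\to\infty$.

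Constants $C$ do not depend on $n$. We put

$$T=\exp((\log\log n)^2),\qquad\gamma=(\log n)^{1/8}.$$

A quantity is *negligible* if it is $O(T^{-1/C})$, and $\varepsilon_n$ denotes any deterministic negligible quantity. Multiplication by a power of $\log n$ preserves negligibility.

The function $g$ is bounded, and is comparable to the chord length. If $\theta$ has no zero coordinate, then $g(\theta,\cdot)$, extended by zero, is Lipschitz. Hence

$$\int\sup_{|s-s'|\le\epsilon}|g(\theta,s)-g(\theta,s')|\,d\theta\to0\qquad(\epsilon\to0).\tag{2}$$

Every pixel has a cap of directions, of measure at least $1/C$, in which all lines meeting the pixel pass within $1/4$ of the origin. On those lines, $g\ge1/C$.

Suppose that $\theta_1$ is the coordinate of $\theta$ largest in modulus; the other cases are symmetric. Then $a\le A(\theta)=1/|\theta_1|$. Equality holds when the line passes through both faces of the pixel perpendicular to the first axis. We then say that $\ell$ *traverses* pixel $j$, and we let $1_j(\ell)$ be the indicator of this event. The corresponding set of $u$ has measure

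$$m(\theta)=|\theta_1|\prod_{i\ge2}(1-|\theta_i/\theta_1|).$$

*Lemma 1:* a) For almost every $\ell$ and every continuous $b(p,u)$,

$$\frac1n\sum_jb(p_j,u_j)\to\int_\ell\int b(p,u)\,du\,dp,$$

where the sum is over the pixels met by $\ell$, and $u_j$ is the local coordinate of $\ell$ in pixel $j$.

b) Let $\mathcal G$ consist of the lines with $g\ge1/T$ whose directions avoid a suitable set of negligible measure. Then $m\ge1/T$ on $\mathcal G$. For each fixed strictly positive Lipschitz $\phi$, uniformly on $\mathcal G$,

$$\sum_j\phi(p_j)1_j(\ell)=(1+o(1))\,n\,m(\theta)R\phi(\ell).$$

*Proof:* Put $\omega=(\theta_2,\dots,\theta_d)/\theta_1$. The line crosses $n/A$ layers of pixels per unit length. In pixel units, it enters successive layers at points $z,z+\omega,z+2\omega,\dots$. We may ignore the two layers in which it enters and leaves $\Omega$.

With $p$ frozen, the contribution of one layer in a) is a periodic Riemann integrable function of the entry point, with mean $A\int b\,du$. Weyl's equidistribution theorem [17], applied on short pieces of $\ell$, gives a).

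In b), the periodic function is the indicator of a box of volume $Am$. Discard the directions with $m<1/T$. Discard also those for which $v\cdot\omega$ is within $n^{-1/4}$ of an integer for some integer vector $v$ with $0<|v|_\infty\le T^4$. The discarded set has negligible measure.

For the remaining directions, the geometric sums with these frequencies are $O(n^{1/4})$. By the Erdős–Turán–Koksma inequality [17], any $\lfloor\sqrt n\rfloor$ consecutive entry points have discrepancy $O(T^{-4})$ modulo one. Along such a stretch, $\phi$ varies by $O(n^{-1/2})$. The total error is therefore $O(nT^{-4})$, while the main term is at least $n/(CT^2)$. ∎

## III. Two Bounds on the Likelihood

For a positive weight function $w$ on lines, put

$$B_j=\frac1N\sum_iP_j(\ell_i)w(\ell_i).$$

The exponential formula for Poisson processes gives, for every $t>0$,

$$\Pr(B_j>b)\le\exp\Big(-\lambda\Big[tb-\iint g\,(e^{twa}-1)\,d\theta\,du\Big]\Big),\tag{3}$$

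where the integral is over the lines meeting pixel $j$.

In the rest of this section, we assume that $\lambda\le C\log n$ and $N\ge n^\delta$ for some $\delta>0$. The first lemma shows that rare pixels with large $B_j$ can be ignored.

*Lemma 2:* Let $w$ and $b_j\ge0$ be deterministic, with $|\log w|\le C\log n$ and $\Pr(B_j>b_j)\le\varepsilon_n\lambda/n$ for all $j$. With high probability, every $x$ satisfies

$$L(x)\le\sum_jx_jb_j-1-\int g\log w+\varepsilon_n.$$

*Proof:* Call $j$ exceptional if $B_j>b_j$. The mean number of exceptional pixels is at most $\varepsilon_nN$. With high probability, no pixel meets more than $\log^2n$ data lines. By Markov's inequality, only a negligible fraction of the data lines meet an exceptional pixel.

Put $w_i=n^{-d}$ on these lines and $w_i=w(\ell_i)$ on the others. Then $N^{-1}\sum_iP_j(\ell_i)w_i\le b_j+C/n$ for every $j$. Now sum the inequalities

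$$\log Px(\ell_i)\le w_i\,Px(\ell_i)-1-\log w_i.\tag{4}$$

The altered weights change $N^{-1}\sum\log w_i$ negligibly. Finally, $N^{-1}\sum(1+\log w(\ell_i))$ has mean $1+\int g\log w$ and variance $O(N^{-1}\log^2n)$. ∎

For the lower bound, we build an image on pixels whose lines form a prescribed pattern. For each $j$, choose the following deterministic objects:

- a mass $0\le\xi_j\le Cn^{-d}$, with $\sum\xi_j-1$ negligible;
- an integer $1\le k_j\le\log^2n$;
- a probability density $q_j$, with respect to $d\theta\,du$, on the lines meeting pixel $j$, such that $T^{-3}\le q_j/g\le T^3$ wherever $q_j>0$.

Put

$$h_j=\iint q_j\log(q_j/g)\,d\theta\,du,\qquad G_n=\sum_j\frac{\xi_jk_jq_jP_j}{\lambda g}.$$

*Lemma 3:* Suppose that $G_n\ge1/(\lambda T^2)$ on $\mathcal G$ and that, for all $j$,

$$\Lambda_j+\log((k_j-1)!)+(k_j-1)(h_j-\log\lambda)\le\log n-2\gamma\sqrt{k_j}.\tag{5}$$

Then there is a random image $x$ such that, with high probability,

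$$L(x)\ge\int_{\mathcal G}g\log G_n-\varepsilon_n.$$

Moreover, $\sum_j(x_j-\xi_j)\psi(p_j)\to0$ in probability for every continuous $\psi$.

*Proof:* If exactly $k$ data lines meet pixel $j$, let

$$Y_{j,k}=e^{\Lambda_j}\,k!\prod\frac{q_j(\ell_i)}{\lambda g(\ell_i)},$$

with the product over those lines. Otherwise let $Y_{j,k}=0$. This is the likelihood ratio of $k$ independent lines of density $q_j$ against the true law of the lines meeting the pixel. In particular, it has mean one. Write $Y_j=Y_{j,k_j-1}$.

We first show that, for a fixed line $\ell$ and deterministic coefficients $|c_j|\le1$ on the pixels it meets,

$$\mathbb E\Big|\sum_jc_j(Y_j-1)\Big|\le Cne^{-\gamma/4}.\tag{6}$$

Under the law with density $Y_j$, the mean of $\log Y_j$ is the left side of (5). Its $k_j-1$ random summands are independent, and each has range at most $6\log T$. Hoeffding's inequality gives

$$\mathbb E[Y_j;\,Y_j>ne^{-\gamma}]\le\exp(-\gamma^2/(18\log^2T))\le e^{-\gamma}.$$

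Delete the data lines making an angle less than $e^{-\gamma/2}$ with $\ell$. Let $Y_j'$ be $Y_j$ computed from the remaining lines, and replaced by zero if it exceeds $ne^{-\gamma}$. Let $D_j$ be the event that a deleted line meets pixel $j$.

Since $q_j\le CT^3$, we have $\mathbb E[Y_j;D_j]\le Ck_jT^3e^{-\gamma/2}$. Also, $\Pr(D_j)\le C\lambda e^{-\gamma/2}$, the event $D_j$ is independent of $Y_j'$, and $Y_j'\le Y_j$ outside $D_j$. It follows that $\mathbb EY_j'\le2$ and $\mathbb E|Y_j-Y_j'|\le e^{-\gamma/4}$.

A remaining line cannot meet two pixels along $\ell$ that are more than $Ce^{\gamma/2}$ pixel widths apart. Thus each $Y_j'$ is independent of all but $Ce^{\gamma/2}$ of the others. Each has variance at most $2ne^{-\gamma}$, so $\sum c_jY_j'$ has variance at most $Cn^2e^{-\gamma/2}$. This proves (6).

Now put $z_j=\xi_jY_{j,k_j}$. If a line $\ell$ meeting pixel $j$ is added to the data, $z_j$ becomes

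$$\frac{\xi_jk_jq_j(\ell)}{\lambda g(\ell)}\,Y_j.\tag{7}$$

Mecke's formula [18] says that the mean of a sum over data lines is obtained by adding one line to the data and integrating against $Ng\,d\ell$. The terms of $G_n$ are at most $T^4/(\lambda n)$, so (6) and (7) give

$$\mathbb E\,\frac1N\sum_i|Pz(\ell_i)-G_n(\ell_i)|\le CT^4e^{-\gamma/4}/\lambda.$$

Hence, with high probability, all but a negligible fraction of the data lines lie in $\mathcal G$ and satisfy $Pz\ge(1-1/T)G_n$.

To locate the mass of $z$, write

$$\sum_j\psi(p_j)z_j=\sum_i\ \sum_{j\text{ met by }\ell_i}\psi(p_j)z_j/k_j.$$

By the same argument, the inner sums can be replaced by $\sum_j\psi(p_j)\xi_jq_j(\ell_i)/(\lambda g(\ell_i))$, with negligible total mean error. This is a deterministic function of $\ell_i$, bounded by $CT^3/N$. Its sum over the data has mean $\sum\psi(p_j)\xi_j$ and variance $O(T^6/N)$. In particular, $\sum z_j-1$ is negligible with high probability.

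Let $x$ be obtained by adding a uniform image of mass $1/T$ to $z$ and normalizing. Then $Px\ge g/(CT)$. With high probability, $g\ge N^{-2}$ on all data lines, so $\log Px\ge-C\log n$ on all of them. The omitted lines therefore cost a negligible amount. Since $|\log G_n|\le C\log n$ on $\mathcal G$, Chebyshev's inequality completes the proof. ∎

## IV. Reconstruction Above the Critical Dose

For a probability measure $\mu$ on $\Omega$ and a continuous function $\chi>0$ on lines, let

$$D(\mu,\chi)=\int R^*\chi\,d\mu-1-\int g\log\chi.$$

*Lemma 4:* Suppose that, for each fixed $\chi$ and $\epsilon>0$, with high probability all near-ML images satisfy $D(\mu_x,\chi)\ge-\epsilon$. Then ML recovers $f$.

*Proof:* By the Fourier slice theorem, a measure is determined by its projections. So if $\mu\ne f$, there is a continuous $\zeta$ with $\int R^*\zeta\,d\mu<\int g\zeta$. Then $D(\mu,1+t\zeta)<0$ for small $t>0$. The function $D(\cdot,\chi)$ is weakly continuous, and the complement of an open neighborhood of $f$ is compact. Finitely many pairs $(\chi,\epsilon)$ therefore exclude that complement. ∎

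Let $\lambda/\log n\to\infty$, and take $w=\chi/\max(g,\epsilon)$. The mean of $B_j$ is at most $R^*\chi(p_j)+o(1)$. By (3) with a small fixed $t$, the probability that $B_j>R^*\chi(p_j)+\epsilon$ is at most $e^{-\lambda/C}$. With high probability, this happens for no $j$. Summing (4) gives, for all $x$,

$$L(x)\le D(\mu_x,\chi)+\int g\log\max(g,\epsilon)+2\epsilon.$$

The vector $x^*$ of pixel masses of $f$ has $Px^*=(1+O(1/n))g$, so $L(x^*)\to\int g\log g$ in probability. Since $\epsilon$ is arbitrary, Lemma 4 applies, and we have the following.

*Theorem 1:* In the model of Section II, if $\lambda/\log n\to\infty$, then ML recovers $f$.

## V. Reconstruction at the Critical Dose

Assume now that $\lambda/\log n\to c\in(0,\infty)$. A line passes through about $n$ pixels, so it can expect to find patterns of probability about $1/n$. This leads to the following definitions.

For $p\in\Omega$ and $\rho(\theta,u)\ge0$, let

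$$S_p(\rho)=\iint g\,(\rho\log\rho-\rho+1)\,d\theta\,du$$

be the cross-entropy distance $\mathrm{KL}(\rho g,g)$, and let

$$E_w(p)=\sup\Big\{\iint g\,w\,a\,\rho\,d\theta\,du:\ S_p(\rho)\le1/c\Big\}.\tag{8}$$

Here $g$ and $w$ are evaluated at $\ell_{p,\theta}$, and $(\theta,u)$ ranges over the lines meeting the unit cube. Put $M_\theta(z)=\int(e^{za}-1)\,du$. For bounded $w>0$, the inequality $z\rho\le\rho\log\rho-\rho+e^z$ gives

$$E_w(p)=\min_{t>0}\frac1t\Big[\frac1c+\int g\,M_\theta(tw)\,d\theta\Big].\tag{9}$$

Both extrema are attained with $\rho=e^{twa}$, where $t=t(p)$ is determined by $S_p(\rho)=1/c$. If $\eta\le w\le1/\eta$, then $t(p)$ lies in a compact subset of $(0,\infty)$ that does not depend on $p$ or $w$. By (2), $E_w$ is continuous when $w$ is.

Define

$$\Phi(\mu,w)=\int E_w\,d\mu-1-\int g\log w,\qquad F(\mu)=\inf_w\Phi(\mu,w),\tag{10}$$

with the infimum over continuous $w>0$. The functional $F$ is concave, upper semicontinuous, and bounded above. It therefore attains a maximum $F^*$ over the probability measures on $\Omega$.

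*Lemma 5:* For fixed continuous $w>0$ and $\epsilon>0$, with high probability $L(x)\le\Phi(\mu_x,w)+2\epsilon$ for all $x$.

*Proof:* Take $b_j=E_w(p_j)+\epsilon$ and $t=t(p_j)$. By (2), (3), and (9),

$$\Pr(B_j>b_j)\le\exp(-\lambda[1/c+t\epsilon-o(1)])\le n^{-1-1/C}.$$

Apply Lemma 2. ∎

Call a probability density $\xi$ on $\Omega$ *regular* if it is bounded above and away from zero. Let $\mathcal K$ be the set of measurable $\rho(p,\theta,u)\ge0$ with $S_p(\rho)\le1/c$ for almost every $p$. Define the distorted projection

$$G_{\xi,\rho}(\ell)=\int_\ell\xi(p)\int a(\theta,u)\,\rho(p,\theta,u)\,du\,dp.$$

For $\rho=1$, this is $R\xi$.

*Lemma 6:* For regular $\xi$, $F(\xi)=\max_{\rho\in\mathcal K}\int g\log G_{\xi,\rho}$.

*Proof:* The set $\mathcal K$ is convex, closed, and uniformly integrable in $L^1(g\,dp\,d\theta\,du)$, hence weakly compact. The expression

$$\int g\,(w\,G_{\xi,\rho}-1-\log w)$$

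is affine and weakly continuous in $\rho$, and convex and continuous in $w$. Its maximum over $\rho$ is $\Phi(\xi,w)$. Its infimum over $w$ is $\int g\log G_{\xi,\rho}$, as we see by clipping $1/G_{\xi,\rho}$ to $[\eta,1/\eta]$, approximating by continuous functions, and letting $\eta\to0$. Sion's minimax theorem [19] allows the two operations to be exchanged. ∎

*Lemma 7:* $F^*$ is the supremum of $F$ over regular densities.

*Proof:* Let $F(\mu)=F^*$, and put $\mu_0=(1-\delta)\mu+\delta f$. Lemma 6 gives $F(f)\ge\int g\log g$, so $F(\mu_0)\ge F^*-C\delta$ by concavity.

Let $\tau(p)=(1-\epsilon)p+v$, with $|v|_\infty\le\epsilon/2$. This maps $\Omega$ into itself, and acts on measures and on lines. Put $\mu_\tau=(1-\delta)\tau\mu+\delta f$. The average of $\mu_\tau$ over $v$ is a regular density. By concavity, it suffices to prove that $F(\mu_\tau)\ge F(\mu_0)-o(1)$ as $\epsilon\to0$, uniformly in $v$.

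Only weights with $\Phi(\mu_\tau,w)\le C$ matter. Since $E_w\ge R^*(gw)$, they satisfy $\delta\int g^2w-\int g\log w\le C$. The inequality $\log w\le\delta gw/2-\log(\delta g/2)$ then gives $\int g^2w\le C_\delta$. Consequently,

$$\int g\log_+(\eta w)\le2\sqrt\eta\int g\sqrt w\le C_\delta\sqrt\eta.$$

Also, $E_{w+\eta}\le E_w+C\eta$. Clipping $w$ to $[\eta,1/\eta]$ therefore increases $\Phi$ by at most $C_\delta\sqrt\eta$.

For clipped weights, (2) and (9) give $E_w(\tau p)=E_{w\circ\tau}(p)+o(1)$, uniformly in $p$ and $w$. Moreover, $\tau f\to f$ and $R(\tau f)\to g$ in $L^1$. Hence

$$\Phi(\mu_\tau,w)=\Phi(\mu_0,w\circ\tau)+o(1)\ge F(\mu_0)-o(1).$$

Since $\eta$ is arbitrary, the lemma follows. ∎

*Lemma 8:* For every $\epsilon>0$, $L^*\ge F^*-\epsilon$ with high probability.

*Proof:* By Lemmas 6 and 7, choose a regular $\xi$ and $\rho\in\mathcal K$ with $\int g\log G_{\xi,\rho}>F^*-\epsilon$. We modify them while keeping this strict inequality.

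First, replace $\rho$ by $(1-\delta)\min(\rho,V)+\delta$, with $\delta$ small and then $V$ large. By convexity, $S_p(\rho)\le(1-\delta)/c$. Next, approximate $\xi$ and $\rho$ almost everywhere by continuous functions with the same bounds, and renormalize $\xi$. Restore the bound on $S_p$ by multiplying $\rho-1$ by $\min\{1,(1-\delta)/(cS_p(\rho))\}$. This factor is continuous and tends to one almost everywhere. Monotone and dominated convergence justify these steps.

Apply Lemma 3, with $\xi_j$ the mass of $\xi$ in pixel $j$ and

$$\nu_j=\lambda\iint g\,\rho(p_j,\theta,u)\,d\theta\,du,\qquad k_j=\lceil\nu_j\rceil,\qquad q_j=\lambda g\rho/\nu_j.$$

Here $g$ is evaluated on the actual lines meeting the pixel. The number $\nu_j$ is of order $\log n$. By Stirling's formula and (2), the left side of (5) is

$$\lambda(S_{p_j}(\rho)+o(1))\le(1-\delta+o(1))\log n,$$

so (5) holds. The function $G_n$ is comparable to $g$, and it converges almost everywhere to $G_{\xi,\rho}$ by Lemma 1a). Dominated convergence finishes the proof. ∎

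It remains to show that the source never solves the limiting problem.

*Proposition 1:* $F(f)<F^*$.

*Proof:* Suppose that $F(f)=F^*$. Let $\rho$ attain the maximum in Lemma 6 for $\xi=f$, and put $w=1/G_{f,\rho}$. This weight is finite and positive almost everywhere. We make three variations.

*a) Varying the Distortion:* Differentiating toward any $\rho'\in\mathcal K$ gives $\int gw\,G_{f,\rho'}\le1$, by monotone convergence of the difference quotients. Take for $\rho'$ the maximizer in (8) for the weight $\min(w,V)$, and let $V\to\infty$. We obtain

$$\int fE_w\le1=\int gw\,G_{f,\rho}.$$

Hence, for almost every $p$, $\rho(p,\cdot)$ attains the finite supremum in (8). The constraint there holds strictly at the constant function one, so the Kuhn–Tucker theorem supplies a multiplier. The multiplier is nonzero, because the unconstrained supremum is infinite. Therefore

$$\rho=e^{t(p)wa},\qquad0<t(p)<\infty,\qquad S_p(\rho)=1/c.\tag{11}$$

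*b) Varying the Image:* Put $Q(p,\theta)=gwM_\theta'(t(p)w)$. By the definition of $w$, $Q$ has mean one along almost every line, with respect to the probability density $f/g$ on that line. Vary $f$ in the direction $f\cdot(\phi-\int f\phi)$, where $\phi=\arctan t$. Optimality gives

$$\int d\ell\int_\ell f\,\phi\,(Q-1)\,dp=0.$$

The inner integral is $g$ times the covariance of $\phi$ and $Q$ along the line. On a fixed line, both are strictly increasing functions of $t(p)$. The covariance is therefore positive unless $t$ is essentially constant on the line.

It follows that $t(p)=t(p')$ for almost every pair of points. So $t$ is a constant, and $Q=1$.

*c) Contracting the Source:* For $y>0$, let $z>0$ solve $yzM_\theta'(z)=t$, and put

$$H_\theta(y)=yM_\theta(z)=\frac{tM_\theta(z)}{zM_\theta'(z)},\qquad H_\theta(0)=0.$$

The ratio $zM_\theta'/M_\theta$ is the mean exponent of a power series with positive coefficients and no constant term. It exceeds one and increases strictly with $z$. Since $z$ decreases with $y$, the function $H_\theta$ is strictly increasing and bounded by $t$.

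The identity $Q=1$ says that $z=tw$ when $y=g$. The last equation in (11) becomes

$$R^*[H(g)](p)=t-1/c\qquad\text{for almost every }p\in\Omega.\tag{12}$$

For $r\ge1$, let $f_r(p)=r^df(rp)$, with $f$ extended by zero. This is a probability density on $\Omega$, so (12) shows that $\int H(g)\,Rf_r\,d\ell$ does not depend on $r$.

On the other hand, $Rf_r(\theta,s)=r^{d-1}g(\theta,rs)$. For almost every $\theta$, the function $g(\theta,\cdot)$ is Lipschitz with compact support. The derivative at $r=1$ of the integral over $s$ is then

$$\int H_\theta(g)\,[(d-1)g+s\cdot\nabla g]\,ds=(d-1)\int\Big[gH_\theta(g)-\int_0^gH_\theta(y)\,dy\Big]ds>0.$$

The difference quotients are bounded uniformly in $\theta$, because $\|f_r-f\|_1\le C(r-1)$. We may therefore integrate over $\theta$, which gives a contradiction. ∎

If $F(\mu)<b$, then some $w$ has $\Phi(\cdot,w)<b$ on a neighborhood of $\mu$. Compactness, together with Lemmas 5 and 8 and Proposition 1, now gives the main result of this section.

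*Theorem 2:* In the model of Section II, let $\lambda/\log n\to c\in(0,\infty)$. Then $L^*\to F^*$ in probability. Every neighborhood of the compact set of maximizers of $F$ contains all near-ML images with high probability. This set does not contain $f$. Consequently, there is a fixed neighborhood of $f$ that, with high probability, contains no ML or near-ML image.

## VI. Reconstruction Below the Critical Dose

At lower doses, we build images using only lines that traverse their pixels. Fix a strictly positive Lipschitz $\phi$. As in Step 1 of the alternating minimization in [5], we divide the data among the pixels. For $\ell\in\mathcal G$, put

$$r_j(\ell)=g(\ell)\frac{\phi(p_j)1_j(\ell)}{\sum_{j'}\phi(p_{j'})1_{j'}(\ell)},\qquad\xi_j=\int_{\mathcal G}r_j\,d\ell,\qquad q_j=\frac{r_j}{n^{d-1}\xi_j},\tag{13}$$

and put $q_j=0$ outside $\mathcal G$.

By Lemma 1b), $r_j$ is comparable to $1_j/(nm)$ on $\mathcal G$. Using the cap of directions from Section II, we find that $\xi_j$ is comparable to $n^{-d}$. Hence $1/C\le q_j/g\le CT^2$ wherever $q_j>0$. Also, $\sum\xi_j=\int_{\mathcal G}g$ differs negligibly from one. On $\mathcal G$,

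$$G_n=\frac A\lambda\sum_jk_j\frac{r_j}g\ge\frac1\lambda.$$

Thus Lemma 3 applies to any integers $1\le k_j\le\log^2n$ satisfying (5). By Jensen's inequality, it produces an image for which, with high probability,

$$L(x)\ge\int g\log A+\sum_j\xi_j\log(k_j/\lambda)-\varepsilon_n.\tag{14}$$

*The Case of Moderately Low Dose:* Assume that $\lambda/\log n\to0$ and $\lambda\ge\exp(-o(\sqrt{\log n}))$. Define real numbers $\beta$ and $k$ by

$$k=\lambda e^\beta,\qquad k(\beta-1)=\log n.\tag{15}$$

Then $\beta\to\infty$, $\beta=o(\sqrt{\log n})$, and $k/\sqrt{\log n}\to\infty$. Put $W=1/(mg)$, and note that $\int g|\log W|<\infty$. We shall determine the likelihood to within $o(1/\beta)$.

*Lemma 9:* For every $\epsilon\in(0,1)$, with high probability,

$$L^*\ge\beta+\int g\log A-\frac1\beta\Big(\int g\log W+2\epsilon\Big).$$

*Proof:* Use (13) with $\phi=f$. Put $y_j=(h_j+\epsilon)/\beta$ and $k_j=\lceil ke^{-y_j}\rceil$. Since $h_j\ge-C$, we have $k_j\le2k$.

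Consider the convex function $v\mapsto v(\log(v/\lambda)-1+h_j)$. It vanishes at $v=0$. At $v=ke^{-y_j}$, its value is

$$e^{-y_j}(1+y_j)\log n-\epsilon ke^{-y_j}\le\log n-\epsilon k/e.$$

For $y_j\le1$, this inequality follows from $e^{-y}(1+y)\le1$. For $y_j>1$, it follows from $e^{-y}(1+y)\le2/e$. By convexity, the same bound holds at $v=k_j-1$. The quantities $\Lambda_j$ and $\gamma\sqrt{k_j}$, and the error in Stirling's formula, are all $o(k)$. So (5) holds.

In (14), we have $\log(k_j/\lambda)\ge\beta-y_j$. It remains to estimate $\sum\xi_jh_j$. By Lemma 1b), wherever $q_j>0$,

$$q_j/g=(1+o(1))\,W\,\frac{f(p_j)}{n^d\xi_j}.$$

Therefore, using $\log z\le z-1$,

$$\sum_j\xi_jh_j=\int_{\mathcal G}g\log W+\sum_j\xi_j\log\frac{f(p_j)}{n^d\xi_j}+o(1)\le\int g\log W+o(1).\qquad∎$$

*Lemma 10:* Fix a continuous $\chi>0$ and $\epsilon>0$, and let $W_\epsilon=1/\max(mg,\epsilon)$. With high probability, every $x$ satisfies

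$$L(x)\le\beta+\int g\log A+\frac1\beta\Big(D(\mu_x,\chi)-\int g\log W_\epsilon+2\epsilon\Big).$$

*Proof:* Take

$$w=\frac{e^{-\beta}}A\Big(1+\frac{\log(W_\epsilon\chi)}\beta\Big),\qquad t=\beta e^\beta,\qquad b_j=1+\frac{R^*\chi(p_j)-1+\epsilon}\beta.$$

On lines traversing pixel $j$, we have $ge^{twa}=e^\beta gW_\epsilon\chi\le e^\beta\chi/m$. These lines contribute at most $e^\beta(R^*\chi(p_j)+o(1))$ to the integral in (3). The other lines contribute at most

$$Ce^\beta\iint_{a<A}e^{-\beta(1-a/A)}\,d\theta\,du=o(e^\beta).$$

By (3) and (15), uniformly in $j$,

$$\Pr(B_j>b_j)\le\exp(-k(\beta-1)-k(\epsilon-o(1)))\le n^{-1}e^{-\epsilon k/2}.$$

The lower bound on $\lambda$ makes $e^{-\epsilon k/2}/\lambda$ negligible, so Lemma 2 applies. Finally,

$$-\log w=\beta+\log A-\beta^{-1}\log(W_\epsilon\chi)+O(\beta^{-2}).\qquad∎$$

Since $\beta(\log n)^{-K}\to0$, the two lemmas show that, with high probability, every near-ML image satisfies

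$$D(\mu_x,\chi)\ge-\int g\log(W/W_\epsilon)-5\epsilon.$$

The right side tends to zero with $\epsilon$, so Lemma 4 applies. The choice $\chi=1$ also determines $L^*$.

*Theorem 3:* In the model of Section II, let $\lambda/\log n\to0$ and $\lambda\ge\exp(-o(\sqrt{\log n}))$. Then ML recovers $f$. With $\beta$ defined by (15), we have, in probability,

$$\beta\Big(L^*-\beta-\int g\log A\Big)\to\int g\log(mg).$$

*The Case of Very Low Dose:* Put $\kappa=\log n/\log(1/\lambda)$. Assume that, for some fixed $0<\delta<1/2$,

$$N\ge n^\delta,\qquad\log(1/\lambda)\ge(\log n)^{1/2+\delta},\qquad\operatorname{dist}(\kappa,\mathbb Z)\ge\delta.\tag{16}$$

In the plane, this includes $N=n^\alpha$ for every $0<\alpha<1$ other than $1/2,2/3,3/4,\dots$.

For continuous $\psi$, let $\bar\psi(\ell)$ be the maximum of $\psi$ on $\ell\cap\Omega$. Let $\mathcal M(f)$ be the set of probability measures $\mu$ on $\Omega$ such that

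$$\int\psi\,d\mu\le\int g\bar\psi\qquad\text{for all continuous }\psi.\tag{17}$$

By the separation theorem, these are the distributions of a point chosen, by an arbitrary randomized rule, on the chord of a random line of density $g$.

Now let $k=\lceil\kappa\rceil$, so that $k=O((\log n)^{1/2-\delta})$. Take $k_j=k$ in (14). We have

$$(k-1)\log(1/\lambda)\le\log n-\delta\log(1/\lambda).$$

All the other terms in (5) are $o(\sqrt{\log n})$, so (5) holds. For every $\phi$, we obtain an image with

$$L(x)\ge L_0-\varepsilon_n,\qquad L_0=\log(k/\lambda)+\int g\log A.\tag{18}$$

By Lemmas 1b) and 3, this image converges in probability to the density $\mu_\phi=\phi\,R^*(g/R\phi)$.

For the upper bound, fix a continuous $\psi$ and a small $t\ge0$. Take $w=\lambda(1-t\bar\psi)/(kA)$ and $b_j=1-t\psi_j$, where $\psi_j$ is the minimum of $\psi$ on pixel $j$. Then $B_j\le b_j$ unless the pixel meets more than $k$ data lines. That event has probability at most

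$$(C\lambda)^{k+1}\le C^{k+1}\lambda^\delta\cdot\lambda/n\le\varepsilon_n\lambda/n.$$

Lemma 2 gives, with high probability and for all $x$,

$$L(x)\le L_0-t\sum_jx_j\psi_j-\int g\log(1-t\bar\psi)+\varepsilon_n.\tag{19}$$

With $t>0$, (18) and (19) show that all near-ML images satisfy (17) for this $\psi$, up to an error $Ct+o(1)$. By compactness, they approach $\mathcal M(f)$.

With $t=0$, (19) shows that the images in (18) are near-ML. So are their convex combinations, since $L$ is concave. For Lipschitz $\psi$ and $\phi=e^{v\psi}$,

$$\int\psi\,d\mu_\phi=\int g\,\frac{R(\psi\phi)}{R\phi}\to\int g\bar\psi\qquad(v\to\infty).$$

By the separation theorem, the closed convex hull of the $\mu_\phi$ is therefore all of $\mathcal M(f)$. We have proved the following.

*Theorem 4:* In the model of Section II, assume (16). For every fixed tolerance exponent $K$, the set of near-ML images converges in probability to $\mathcal M(f)$, in the Hausdorff distance associated with any metric for weak convergence.

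When $\kappa<1$, which is possible for $d\ge3$, the same conclusion holds for exact ML images. Indeed, $n\lambda\to0$, so all but a vanishing fraction of the data lines share no pixel with another. The likelihood separates over these lines, and each may divide its mass $1/N'$ arbitrarily among the pixels it traverses. The proportions $r_j/g$ give $\mu_\phi$ in the limit. This does not contradict the uniqueness theorem of [5], whose rank hypothesis fails here.

For every $\kappa$ allowed by (16), Theorem 4 implies that exact maximizers are unstable under a vanishing calibration error.

*Corollary:* Assume (16), and let $\eta=(\log n)^{-K-1}$. Let $x\ge0$ maximize

$$\sum_i\log Px(\ell_i)-\sum_j(1-\eta|p_j|^2)x_j.$$

Then the fraction of the mass of $x$ in any fixed compact subset of the interior of $\Omega$ tends to zero in probability.

*Proof:* Let $\psi(p)=|p|^2$. After optimization over the total mass, the normalized image maximizes

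$$L(x)-\frac{N'}N\log\Big(1-\eta\int\psi\,d\mu_x\Big).$$

It is therefore near-ML. Comparing it with the images supplied by Theorem 4 with exponent $K+2$, we see that it approaches the measures $\mu\in\mathcal M(f)$ with $\int\psi\,d\mu=\int g\bar\psi$.

Let $\zeta\ge0$ be continuous, with compact support in the interior. By strong convexity, $\psi+t\zeta$ and $\psi$ have the same maximum on every chord when $t>0$ is small. So (17) gives $\int\zeta\,d\mu=0$ for each such $\mu$. ∎

## VII. Summary and Conclusions

For ideal list-mode data without background, and a strictly positive Lipschitz source on a cube, the accuracy of unregularized ML is not monotone in the dose. ML recovers the source when $N$ is of larger order than $n^{d-1}\log n$. It fails for every such source when $N$ is asymptotic to a constant multiple of that quantity. It recovers the source again when $N$ is of smaller order, down to $n^{d-1}\exp(-o(\sqrt{\log n}))$. Under (16), approximate maximizers no longer determine where on its line an emission occurred.

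Theorem 3 is an asymptotic statement, and is not a recommendation to lower the dose. The term of the likelihood that identifies the source has size $1/\beta$, which is about $1/\log\log n$ when $N=n^{d-1}$.

We have not determined whether the maximizer of $F$ is unique, or whether Theorem 4 holds for exact maximizers when $\kappa>1$. The transition between Theorems 3 and 4, and the doses with $\kappa$ near an integer, also remain open.
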